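# Exact Thompson Sampling for Rate Selection under Finely Quantized Transmit Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter learns which of $K$ rates to use from ACK/NAK feedback, while the environment chooses one of $P$ transmit powers in each round. Success probabilities are nondecreasing in the power. We ask whether some prior lets unmodified *Thompson sampling* (TS) exploit this monotonicity when the power is finely quantized. We construct such a prior from a random partition of the powers and an independent heavy-tailed deviation at each power. With its exact posterior, TS has regret $KT^{2/3}\,\mathrm{polylog}(KPT)$ on every instance and every power sequence. For fixed rates and $P\ge T^{1/3}$, this is minimax optimal up to logarithms. The prior deliberately violates monotonicity. In contrast, every monotone prior that gives constant probability to a constant throughput gap incurs regret $\Omega(T/\log T)$ once $P$ is of order $T$. The DRS-TS algorithm of Qureshi and Tekin incurs linear regret with only $O(\log T)$ powers.**

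***Index Terms*—Dynamic rate selection, Thompson sampling, monotone contextual bandits, tree priors, minimax regret.**

## I. Introduction

In energy harvesting and underlay cognitive radio networks, the environment dictates the transmit power and the transmitter chooses only its rate. Qureshi and Tekin [1] model this as a contextual bandit whose rewards are monotone in the power. Their algorithm, DRS-TS, keeps independent Beta posteriors and imposes monotonicity afterwards, by taking minima of samples across powers. Its regret is logarithmic in the horizon $T$ when the instance and the number $P$ of powers are fixed.

Harvested power is an analog quantity, however, and $P$ is only the resolution at which it is measured. Finer measurements should cost the learner little, because monotonicity limits how much the levels can differ. A Bayesian would express this in the prior and leave the algorithm alone. *Is there a prior for which unmodified TS has optimal worst-case regret, even when $P$ is much larger than $T$?*

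Independent priors give linear regret when $T$ different powers arrive. Fixed bins do not help either: if $P\ge T$, then either there are $T$ bins, or two powers with different optimal rates can share a bin.

For a constant power, TS has been analyzed with independent priors [2] and with priors restricted to a monotone set [3]. For monotone rewards and i.i.d. contexts, an elimination policy attains the minimax rate $T^{2/3}$ [4]. For arbitrary contexts, the same rate follows by applying SquareCB [5] or Feel-Good TS [6] to a grid of monotone functions. Neither samples from a Bayesian posterior. Indeed, [6] alters the likelihood because standard TS can under-explore. The recent analysis of TS with tree priors in [7] likewise proves its frequentist bound only for a feel-good variant. Thus the rate $T^{2/3}$ is known. What is new here, to our knowledge, is that exact TS attains it.

Our contributions are the following.

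- We give a prior for which exact TS has regret $KT^{2/3}\,\mathrm{polylog}(KPT)$ on every monotone instance and every power sequence (Theorem 1). The posterior can be sampled exactly, at a cost logarithmic in $P$.
- We show that DRS-TS can have linear regret with $O(\log T)$ powers (Theorem 2).
- We show that all monotone priors satisfying a margin condition fail (Theorem 3).

## II. Problem Formulation

The rates are $r_1<\dots<r_K$ and the powers are $p_1<\dots<p_P$, with $K,T\ge2$. In round $t\in[T]$, the learner observes $p(t)$, selects $r(t)$, and receives an ACK with probability $\psi(p(t),r(t))$. The sequence $p(1),\dots,p(T)$ is arbitrary, fixed in advance, and unknown to the learner.

The throughput is $\mu(p,r)=(r/r_K)\psi(p,r)$, and $r_p^*$ is a rate that maximizes it at power $p$. The regret is

$$R(T)=\sum_{t=1}^T\big(\mu(p(t),r^*_{p(t)})-\mu(p(t),r(t))\big).$$

An *instance* is an array $\psi\in[0,1]^{P\times K}$ that is nondecreasing in $p$. Our upper bound does not need the unimodality in $r$ assumed in [1], and our lower bounds use unimodal instances.

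*Exact TS* with prior $\Pi$ draws one array from the Bayesian posterior in each round and selects a rate that is optimal for that array at $p(t)$. The prior may depend on $K$, $P$ and $T$. Expected regret always refers to a fixed instance.

## III. The Learning Algorithm

We call the algorithm *Heavy-Tailed Tree Thompson Sampling* (HT-TS). It writes success probabilities as $\sin^2y$. For a sufficiently large absolute constant $C_0$, set

$$m=1+\lceil T^{1/3}\rceil,\quad \varepsilon=\frac{\pi}{2m},\quad G=\{\varepsilon,2\varepsilon,\dots,(m-1)\varepsilon\},$$

$$\ell=C_0\log(KPT),\qquad \lambda=e^{-5\ell}.$$

For $v\in G$, let $\kappa_v$ be the distribution on $G$ with $\kappa_v(y)\propto(1+|y-v|/\varepsilon)^{-3}$.

Repeatedly halving the set of powers gives a balanced binary tree, whose *nodes* are intervals of powers. The prior treats the rates independently and generates each one in two steps.

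1. Draw a partition of the powers into nodes, with a label $v\in G$ on each part. A labelled partition with $k$ parts has probability proportional to $\lambda^k$.
2. For each power $p$ in a part labelled $v$, independently draw $\theta_p\sim\kappa_v$ and set $\psi(p,r)=\sin^2\theta_p$.

Suppose that a given rate has received $S_p$ ACKs in $n_p$ uses at power $p$. Define

$$L_p(y)=(\sin^2y)^{S_p}(\cos^2y)^{n_p-S_p},\qquad M_p(v)=\sum_{y\in G}\kappa_v(y)L_p(y),$$

$$M_I(v)=\prod_{p\in I}M_p(v),\qquad Z_I=\lambda\sum_{v\in G}M_I(v)+Z_{I_0}Z_{I_1}.\tag{1}$$

Here $I_0,I_1$ are the children of $I$, and the last term is absent for singletons. Algorithm 1 then samples the exact posterior at $p(t)$.

**Algorithm 1** HT-TS, round $t$

1. Observe $p=p(t)$.
2. For each rate $r$, independently:
   - Start at the root. At node $I$, stop with label $v$ with probability $\lambda M_I(v)/Z_I$. Otherwise, move to the child containing $p$.
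   - Given the resulting pair $(I,v)$, draw $\theta_r=y$ with probability $\kappa_v(y)L_p(y)/M_p(v)$.
3. Select $r(t)\in\arg\max_r r\sin^2\theta_r$.
4. Observe the feedback and update (1) along the path to $p$.

The partition shares data between powers. The deviations let a new power exceed its label by $\delta$ with probability about $\varepsilon^2/\delta^2$, however many observations its neighbors have.

Recursion (1) is that of context-tree weighting [8]. Exploration that decays polynomially in the gap is also used in [5], and tails of index two appear in perturbed-leader algorithms [9]. Our deviations, however, belong to the model. They are not redrawn when a power recurs, so they can absorb evidence against a wrong label. Controlling this effect is the main part of the analysis.

## IV. Regret Analysis of HT-TS

### A. Preliminaries

Below, $C$ and $c$ are positive absolute constants that do not depend on $C_0$, and $a\lesssim b$ means $a\le\ell^Cb$. Since $C_0$ is large, $\ell$ exceeds every constant that appears, $e^\ell$ exceeds every fixed power of $KPT$, and the tree has fewer than $\ell$ levels. Put $\eta=1-1/\ell$.

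We fix a rate and suppress it from the notation. Write $\psi(p,r)=\sin^2\varphi_p$ with $\varphi_p\in[0,\pi/2]$. Let $\operatorname{osc}(J)$ be the length of the range of $\varphi_p$ over a node $J$.

The feedback at each power can be read from its own i.i.d. sequence. Each round advances at most one of these sequences. Hence a product of nonnegative supermartingales, one per power, is a supermartingale in $t$. We often apply Ville's maximal inequality to such products.

Let $f_y$ be the Bernoulli law with mean $\sin^2y$, and let $d(\varphi,y)=\mathrm{KL}(f_\varphi\|f_y)$. Since $\sum_x\sqrt{f_\varphi(x)f_y(x)}=\cos(\varphi-y)$, we have $d(\varphi,y)\ge(\varphi-y)^2$. For $y\in G$,

$$d(\varphi,y)\le C\ell(\varphi-y)^2,\qquad \mathbb E_\varphi\log^2(f_\varphi/f_y)\le C\ell^2(\varphi-y)^2.\tag{2}$$

Indeed, $u=f_\varphi/f_y\le e^\ell$, and in this range $u\log u-u+1\le C\ell(\sqrt u-1)^2$ and $u\log^2u\le C\ell^2(\sqrt u-1)^2$.

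The normalizing constant of $\kappa_v$ lies in $[1,2]$, so

$$\kappa_v(y)\ge e^{-\ell},\quad \kappa_v(|y-v|\ge x)\le C\varepsilon^2/x^2,\quad \sum_y\kappa_v(y)(y-v)^2\le\ell\varepsilon^2.\tag{3}$$

We also use the AM-GM inequality

$$u^a\le(2a-1)u+2(1-a)\sqrt u\qquad(u\ge0,\ 1/2\le a\le1).\tag{4}$$

**Scales and windows.** Let $z_0=\ell^8\varepsilon$. We assume $z_0\le1/8$, since otherwise $T\lesssim1$ and there is nothing to prove. The *scales* are the numbers $z=2^kz_0\le\pi/2$ with integer $k\ge0$. For a scale $z$, put

$$w_z=z/\ell^6,\qquad N_z=\lceil\ell^4/z^2\rceil .$$

Then $w_z\ge\ell^2\varepsilon$ and $\ell^4w_z^2N_z\le2\ell^{-4}$.

Let $w=w_z$, and let $J$ have range $[a,b]$ with $b-a\le w$. Its *window* $W(J,w)$ is $G\cap[b+w,b+2w]$ if $a\le\pi/4$, and $G\cap[a-2w,a-w]$ otherwise. The window has at least $w/(2\varepsilon)$ points, all within $3w$ of every $\varphi_p$, $p\in J$.

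A distribution $\nu$ on $G$ is a *$w$-proxy* for $\varphi$ if

$$\sum_y\nu(y)(y-\varphi)^2\le20w^2\quad\text{and}\quad \xi(x):=\sum_y\nu(y)\log\frac{f_\varphi(x)}{f_y(x)}\le\frac1\ell\quad(x=0,1).$$

**Lemma 1.** *Let $w=w_z$ for a scale $z$.*

*(i) Let $\nu$ be a $w$-proxy for $\varphi_p$, and let $\Xi_n$ be the sum of $\xi$ over the first $n$ observations at $p$. After these observations, $\sum_y\nu(y)L_p(y)\ge e^{-\Xi_n}L_p(\varphi_p)$. Moreover, $B_n=\exp(2\ell(\Xi_n-\ell^4w^2n))$ is a supermartingale.*

*(ii) If $p\in J$ and $v'\in W(J,w)$, then $\kappa_{v'}$ and the point mass at $v'$ are $w$-proxies for $\varphi_p$.*

*Proof.* (i) The first claim is Jensen's inequality. Since $2\ell\xi\le2$, (2) gives

$$\mathbb Ee^{2\ell\xi}\le1+2\ell\,\mathbb E\xi+C\ell^2\,\mathbb E\xi^2\le1+C\ell^4w^2\le e^{2\ell^5w^2}.$$

(ii) By symmetry, assume $a\le\pi/4$. The second moment is at most $18w^2+2\ell\varepsilon^2\le20w^2$. For $y\in[\varphi_p,\varphi_p+4w]\subset[0,1]$, both log-ratios are at most $Cw$. The remaining $y$ have mass at most $C\ell^{-4}$ by (3), and their log-ratios are at most $\ell$. ∎

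**Regular data.** Write $S_p/n_p=\sin^2\hat\varphi_p$. The data at $p$ are *regular* if $n_p=0$ or $n_p\,d(\hat\varphi_p,\varphi_p)\le\ell$. For regular data, $L_p(y)\le e^\ell L_p(\varphi_p)$ for all $y$. If also $x\ge\ell\varepsilon$ and $n_px^2\ge\ell^2$, then

$$\sum_{|y-\varphi_p|\ge x}\kappa_v(y)L_p(y)\le e^{-\ell}M_p(v')\qquad\text{for all }v,v'\in G.\tag{5}$$

To see this, let $y_0$ be the grid point nearest to $\hat\varphi_p$. Since $|\hat\varphi_p-\varphi_p|\le x/2$, every $y$ in the sum satisfies

$$L_p(y)/L_p(y_0)\le\exp(-n_px^2/4+C\ell n_p\varepsilon^2)\le e^{-\ell^2/8}.$$

On the other hand, $M_p(v')\ge e^{-\ell}L_p(y_0)$.

The next lemma shows that the deviations cannot erase the evidence against a wrong label, however the sampling is adapted. We measure evidence by the capped count

$$D_{J,z}(t)=\sum_{p\in J}\min(n_p,N_z),$$

where all statistics are taken at the start of round $t$.

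**Lemma 2.** *Let $z'\le z$ be scales, let $\operatorname{osc}(J)\le w_{z'}$, and let $v'\in W(J,w_{z'})$. Let $v\in G$ satisfy $|v-\varphi_p|\ge z/2$ for all $p\in J$. Put*

$$Y_t=\left(\frac{M_J(v)}{M_J(v')}\right)^{\eta}\exp\left(\frac{D_{J,z}(t)}{\ell^2N_z}\right)$$

*if all data in $J$ are regular, and $Y_t=0$ otherwise. Then $\mathbb P(\max_tY_t\ge x)\le1/x$ for all $x>0$.*

*Proof.* Fix $p\in J$ and write $\varphi=\varphi_p$, $N=N_z$ and $g=\ell^{-2}$. Let $R_n$ be the ratio $M_p(v)/M_p(v')$ after $n$ observations.

For $|y-\varphi|<z/\ell$ we have $\kappa_v(y)/\kappa_{v'}(y)\le C\ell^{-3}$. By (5) with $x=z/\ell$, regular data with $n\ge N$ therefore satisfy $R_n\le g$, and so $R_n^\eta e^g\le2g$. Define

$$U_n=R_n^\eta e^{gn/N}\quad(n<N),\qquad U_N=2g.$$

It suffices to show that $\mathbb EU_\tau\le1$ for every stopping time $\tau\le N$. The Snell envelope of $U$, frozen at time $N$, is then a supermartingale with initial value at most 1. The product of these envelopes over $p\in J$ dominates $Y_t$, and Ville's inequality applies.

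Put $\sigma=\tau/N$. Let $\mathsf P$, $\mathsf P'$ and $\mathsf Q$ be the laws of the stopped sample under $\varphi$, under $v$, and under a parameter drawn from $\kappa_v$, respectively. Define the squared Hellinger distances

$$H_0^2=\sum(\sqrt{\mathsf P}-\sqrt{\mathsf P'})^2,\qquad H^2=\sum(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2.$$

Let $\Lambda_n=L_p(v)/L_p(\varphi)$. Since $\cos(\varphi-v)\le e^{-1/N}$, the process $\sqrt{\Lambda_n}\,e^{n/N}$ is a supermartingale. Hence

$$\mathbb E[\sigma\sqrt{\Lambda_\tau}]\le1-\mathbb E\sqrt{\Lambda_\tau}=H_0^2/2.$$

The inequality $\sigma\le2\sigma\sqrt{\Lambda_\tau}+4(\sqrt{\Lambda_\tau}-1)^2$ now gives $\mathbb E\sigma\le5H_0^2$. By symmetry, $\mathbb E'\sigma\le5H_0^2$ under $\mathsf P'$.

Convexity of the divergence, Wald's identity, (2) and (3) give

$$\mathrm{KL}(\mathsf P'\|\mathsf Q)\le C\ell^2\varepsilon^2N\,\mathbb E'\sigma\le H_0^2/4 .$$

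The squared Hellinger distance is at most the divergence, so the triangle inequality yields $H\ge H_0/2$. Therefore

$$\mathbb E\sigma\le20H^2.\tag{6}$$

Let $A=M_p(v)/L_p(\varphi)$ at time $\tau$, and let $\eta'=1-1/(2\ell)$. We have $\mathbb EA\le1$, $\mathbb E\sqrt A=1-H^2/2$ and $\mathbb E(\sqrt A-1)^2\le H^2$. Using (4), (6), and $A^{\eta'}\le3+2(\sqrt A-1)^2$, we obtain

$$\mathbb E[A^{\eta'}e^{4g\sigma}]\le\mathbb EA^{\eta'}+8g\,\mathbb E[\sigma A^{\eta'}]\le1-\frac{H^2}{2\ell}+CgH^2\le1-\frac{H^2}{4\ell}.$$

Lemma 1 with $\nu=\kappa_{v'}$ gives $R_\tau\le AB_\tau^{1/(2\ell)}e^{g\sigma}$. With $a=\eta/\eta'\ge1/2$, it follows that

$$R_\tau^\eta e^{g\sigma}\le\big(A^{\eta'}e^{4g\sigma}\big)^aB_\tau^{\eta/(2\ell)}.$$

Since $a+\eta/(2\ell)\le1$ and $\mathbb EB_\tau\le1$, weighted AM-GM bounds the expectation of the right side by $1-H^2/(8\ell)$. Finally, $\mathbb P(\tau=N)\le20H^2$ by (6). Thus

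$$\mathbb EU_\tau\le1-H^2/(8\ell)+40gH^2\le1.\qquad∎$$

To measure how misleading the data at a single power are, define

$$\Gamma_p=\min\Big\{e^\ell,\ \max\Big\{1,\ \max_{y\in G}\frac{L_p(y)}{L_p(\varphi_p)}\Big\}\Big\}.$$

**Lemma 3.** *(i) $\mathbb E\max_t\Gamma_p\lesssim1$.*

*(ii) Suppose that an initial segment of the uses at $p$ is marked, each mark being decided before its feedback is seen. With $\Gamma_p$ evaluated just before each use, $\mathbb E\sum_{\rm marked}\Gamma_p\lesssim\mathbb E[\#\text{marked}]$.*

*Proof.* Group the grid points on each side of $\varphi=\varphi_p$ by their distance from it, using powers of $\eta$, and keep the nearest point of each group. This gives a set $G'$ of at most $C\ell^2$ points. Every grid point $y\ne\varphi$ has some $y'\in G'$ between $\varphi$ and $y$ with $|y'-\varphi|\ge\eta|y-\varphi|$.

Write $\Lambda(y)=L_p(y)/L_p(\varphi)$. Since $\log L_p$ is concave, $\Lambda(y)\ge1$ implies $\Lambda(y')\ge\Lambda(y)^\eta$. Consequently,

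$$\Gamma_p\le1+e^2\sum_{y'\in G'}\min\{e^\ell,\Lambda(y')\}^\eta .$$

Part (i) follows by integrating Ville's inequality.

For (ii), fix $y'$ and write $\Lambda=\Lambda(y')$. The nonnegative potential $\Lambda^\eta-1-\eta\log\Lambda$ starts at zero. By (2) and (4), its expected increment at a use is at most

$$(\varphi-y')^2\big(C\ell-\Lambda^\eta/(2\ell)\big).$$

Summing over the marked uses gives $\mathbb E\sum_{\rm marked}\Lambda^\eta\le C\ell^2\,\mathbb E[\#\text{marked}]$. ∎

### B. Main Result

**Theorem 1.** *There is an absolute constant $C$ such that, for every instance and every power sequence, HT-TS satisfies*

$$\mathbb E[R(T)]\le KT^{2/3}\big(C_0\log(KPT)\big)^{C}.$$

No smoothness or gap condition is needed, and success probabilities may equal 0 or 1.

The exponent $2/3$ is optimal for $P\ge T^{1/3}$, by the standard staircase construction (cf. [4]). Let $k=\lfloor T^{1/3}\rfloor$ and $\rho=r_1/r_K$. For $j\le k$, take independent random signs and set

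$$\mu(p_j,r_1)=\rho(1+j/k)/3,\qquad \mu(p_j,r_2)=\mu(p_j,r_1)\pm c_\rho/k.$$

Set $\mu(p_j,r_i)=\rho/(2i)$ for $i\ge3$, and let higher powers copy $p_k$. Present each $p_j$, $j\le k$, for $\lfloor T/k\rfloor$ rounds. For small $c_\rho>0$, the instance is monotone and flipping one sign has divergence at most $1/2$. By Pinsker's inequality, any learner errs with probability at least $1/4$ in each of these rounds, so its regret is $\Omega(T^{2/3})$.

### C. Proof of Theorem 1

**Good rounds.** Call a node *small* if it is a singleton, or if it has oscillation at most $w_{z_0}$ and its powers arrive at most $z_0^{-2}$ times in total. Call the maximal small nodes *fine*, and let $\mathcal T$ consist of the fine nodes and their ancestors. By monotonicity, each level has at most $2/w_{z_0}+Tz_0^2$ nodes that are not small. Since $T\le C\varepsilon^{-3}$,

$$|\mathcal T|\lesssim1/\varepsilon.\tag{7}$$

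A round is *good* for the given rate if the following hold at its start.

- **(G1)** All data are regular, and every $Y_t$ of Lemma 2 is at most $e^\ell$.
- **(G2)** $L_p(y)\ge L_p(\varphi_p)/e$ whenever $n_p\le N_z$ and the point mass at $y$ is a $w_z$-proxy for $\varphi_p$.
- **(G3)** $Z_{F_0}Z_{F_1}\le e^{-3\ell}Z_F$ for every fine node $F$ that is not a singleton.

Chernoff's bound and Lemma 2 control (G1). Lemma 1 and Ville's inequality control (G2).

For (G3), put $L_F^*=\prod_{p\in F}L_p(\varphi_p)$. By induction on (1), every $Z_I$ starts at most $2\lambda m$. Thus $Z_{F_0}Z_{F_1}/L_F^*$ is a supermartingale that stays below $4\lambda^2m^2e^\ell$, except with probability $e^{-\ell}$. Fix $v'\in W(F,w_{z_0})$. Multiplying the supermartingales of Lemma 1 shows that $Z_F\ge\lambda M_F(v')\ge\lambda L_F^*/e$ throughout, except with probability $e^{-\ell}$. These two bounds imply (G3).

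A union bound shows that each round is good with probability at least $1-1/T$.

**Regret decomposition.** Fix a scale $\delta\ge2z_0$. In round $t$, write $p=p(t)$, $\varphi=\varphi_p$ and $\Gamma=\Gamma_p$. Conditionally on the past, let $q_t$ be the probability of selecting the given rate, and define

$$\alpha_t=\mathbb P_t(|\theta-\varphi|>2\delta),\qquad h_t=\mathbb P_t(\theta\ge\varphi-2\delta).$$

Let $\sum^*$ run over the good rounds in which the rate is selected. We will prove

$$(\mathbf A):=\mathbb E\sum\nolimits^*\alpha_t\lesssim\frac1{\varepsilon\delta^2},\qquad (\mathbf B):=\mathbb E\sum\nolimits^*\frac{1-h_t}{h_t}\mathbf 1\{\Gamma\le\delta/\varepsilon\}\lesssim\frac1{\varepsilon^2\delta}.\tag{8}$$

We first show that (8) implies the theorem. The function $\sin^2$ is increasing and 1-Lipschitz on $[0,\pi/2]$. So if a round has regret above $4\delta$, one of two events occurs.

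The first is that the selected rate has $\theta>\varphi+2\delta$. For a given rate, this has conditional probability at most

$$\min(q_t,\alpha_t)\le\varepsilon/\delta+(\delta/\varepsilon)q_t\alpha_t.$$

The second is that all sampled throughputs are below $\mu(p,r_p^*)-2\delta$. Here we use the argument of Agrawal and Goyal [10]. Let $b$ be the probability that all rates other than $r_p^*$ are below this level. The rates are independent under the posterior. Hence, with $h_t$ and $q_t$ taken for $r_p^*$, the event has probability at most $(1-h_t)b$, while $q_t\ge h_tb$. Its probability is therefore at most $q_t(1-h_t)/h_t$.

Since $p(t)$ is deterministic, Lemma 3(i) gives $\mathbb P(\Gamma>\delta/\varepsilon)\lesssim\varepsilon/\delta$. The expected number of rounds with regret above $4\delta$ is thus

$$\lesssim\sum_r\Big(1+\frac{T\varepsilon}{\delta}+\frac\delta\varepsilon(\mathbf A)+(\mathbf B)\Big)\lesssim\frac K{\varepsilon^2\delta}.$$

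Multiplying by $8\delta$ and summing over scales gives $\mathbb E[R(T)]\lesssim z_0T+K/\varepsilon^2\lesssim KT^{2/3}$.

It remains to prove (8). If $n_p\ge N_\delta$, then (5) gives $\alpha_t\le e^{-\ell}$, so these rounds contribute at most 1 to each sum. From now on, the round is good and $n_p<N_\delta$.

**The sampled label.** Call a round *$(J,z)$-early* if $p\in J$, $n_p<N_z$ and $D_{J,z}(t)<\ell^5N_z$. Each use in such a round increases $D_{J,z}$ by one. At each power, these uses form an initial segment. By Lemma 3(ii),

$$\sum\nolimits^*\mathbf 1\{(J,z)\text{-early}\}\lesssim z^{-2},\qquad \mathbb E\sum\nolimits^*\Gamma\,\mathbf 1\{(J,z)\text{-early}\}\lesssim z^{-2}.\tag{9}$$

Call the sampled pair $(I,v)$ *typical* if both of the following hold:

- $I\in\mathcal T$.
- $D_{J,z}(t)<\ell^5N_z$ for every scale $z\le|v-\varphi|$ and every node $J$ with $p\in J\subseteq I$ and $\operatorname{osc}(J)\le w_z$.

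The pair is typical with posterior probability at least $1-e^{-\ell}$. Indeed, (G3) bounds the probability of $I\notin\mathcal T$ by $e^{-3\ell}$. If the second condition fails for $(J,z)$, split $I$ along the path to $J$. Give $J$ a label $v'\in W(J,w_z)$ and keep the label $v$ elsewhere. This adds at most $\ell$ parts and produces one term of $Z_I$. By (G1), the pair $(I,v)$ has probability at most

$$\frac{\lambda M_I(v)}{Z_I}\le\lambda^{-\ell}\frac{M_J(v)}{M_J(v')}\le e^{5\ell^2+\ell-\ell^3}.$$

There are at most $\ell m$ pairs, which proves the claim.

Let $s\ge\delta$ be the largest scale with $n_p<N_s$. For a label $v$, let $z=z(v)$ be the largest scale not exceeding $|v-\varphi|$, or $z_0$ if there is none. Put $\hat z=\min(z,s)$, and let $F$ be the fine node containing $p$. Then

$$(I,v)\text{ is typical}\ \Longrightarrow\ \text{the round is }(F,\hat z)\text{-early}.\tag{10}$$

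For $\hat z>z_0$, this follows from typicality. For $\hat z=z_0$, it holds because $F$ is small.

**The sampled deviation.** Let $\alpha(v)$ and $h(v)$ be the probabilities defining $\alpha_t$ and $h_t$, conditioned on the label $v$. Call $v$ *pessimistic* if $v<\varphi$ and $\delta\le z\le s$. Put $\omega_p=\delta+\pi/2-\varphi_p$. We claim that

$$\alpha(v)\lesssim\Gamma\hat z^2/\delta^2\quad\text{for all }v,\tag{11}$$

$$1/h(v)\lesssim1+\Gamma\hat z/\delta\quad\text{if $v$ is not pessimistic},\tag{12}$$

$$1/h(v)\lesssim\Gamma z^2/(\varepsilon^2\omega_p)\quad\text{if $v$ is pessimistic}.\tag{13}$$

To prove these, give $y\in G$ the weight $\kappa_v(y)L_p(y)/L_p(\varphi)$, which is at most $\Gamma\kappa_v(y)$.

Suppose that $z<\delta$. Then $|v-\varphi|<\delta$, so the set $\{|y-\varphi|>2\delta\}$ has weight at most $C\Gamma\varepsilon^2/\delta^2$. By (G2), the window $W(\{p\},w_z)$ has weight $\gtrsim\varepsilon^2/z^2$. This proves (11) and (12).

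Suppose that $z\ge\delta$. Then (11) is trivial, and by (G2) the window $W(\{p\},w_\delta)$ has weight $\gtrsim\varepsilon^2\delta/z^3$. There are three cases.

- If $z>s$, then $n_p\ge N_{2s}$. By (5) with $x=2s/\ell$, the total weight is at most $C\Gamma\varepsilon^2s/z^3$. This gives (12).
- If $z\le s$ and $v>\varphi$, then the points below $\varphi$ have weight at most $C\Gamma\varepsilon^2/z^2$. This again gives (12).
- If $v$ is pessimistic, bound the total weight by $\Gamma$. When $\pi/2-\varphi<\delta$, the same window gives (13). Otherwise, use the grid points in $[\varphi,\varphi+w']$, where $w'=\ell^{-6}\min(z,\pi/2-\varphi)$. They satisfy $\sin y\ge\sin\varphi$ and $\cos y\ge(1-\ell^{-6})\cos\varphi$, so their point masses are $w_z$-proxies. By (G2), their weight is at least $c\varepsilon^2w'/z^3\gtrsim\varepsilon^2\omega_p/z^2$. This gives (13).

**Bounding (A).** By (10) and (11),

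$$\alpha_t\lesssim e^{-\ell}+\sum_z\Gamma\,\frac{z^2}{\delta^2}\,\mathbf 1\{(F,z)\text{-early}\}.$$

Summing with (9) and (7) gives $(\mathbf A)\lesssim1/(\varepsilon\delta^2)$.

**Bounding (B).** Group the typical pairs according to $I$, to $z(v)$, and to whether $v<\varphi$. Some group has posterior probability at least $1/(4\ell^2)$. Fix one such group in each round, and split the rounds into three cases.

*Case 1: the labels in the group are not pessimistic.* By (12), $(1-h_t)/h_t\lesssim\alpha_t+\Gamma\hat z/\delta$. By (7), (9) and (10), these rounds contribute

$$\lesssim(\mathbf A)+\sum_z\frac1{\varepsilon z\delta}\lesssim\frac1{\varepsilon^2\delta}.$$

*Case 2: the labels are pessimistic and $\operatorname{osc}(I)>w_\delta$.* Let $J\subset I$ be the largest node that contains $p$ and has $\operatorname{osc}(J)\le w_\delta$. By typicality, the round is $(J,z)$-early. By (9) and (13), these rounds contribute $\lesssim\varepsilon^{-2}\sum_J1/\omega_J$, where $\omega_J=\min_{p'\in J}\omega_{p'}$.

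If $\omega_J\le x$, then the range of the parent of $J$ has length above $w_\delta$ and meets $[\pi/2-x,\pi/2]$. By monotonicity, ranges on one level have disjoint interiors. So for $x\ge\delta$ there are $\lesssim x/\delta$ such nodes $J$. Summing over dyadic $x$ gives $\sum_J1/\omega_J\lesssim1/\delta$, as required.

*Case 3: the labels are pessimistic and $\operatorname{osc}(I)\le w_\delta$.* The round is $(I,z)$-early. Let $W=W(I,w_\delta)$. Under a label $v'\in W$, the point $v'$ itself has weight at least $1/(2e)$ by (G2). Since $\Gamma\le\delta/\varepsilon$ in $(\mathbf B)$,

$$1/h(v')\le1+C\Gamma\varepsilon^2/\delta^2\le C.$$

Let $V$ be the set of grid points whose distance from every $\varphi_{p'}$, $p'\in I$, lies in $[z/2,3z]$. It contains the labels of the group. Comparing the posterior probabilities of $\{I\}\times V$ and $\{I\}\times W$, and then using the AM-HM inequality, gives

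$$\frac1{h_t}\lesssim\frac{\sum_{v\in V}M_I(v)}{\sum_{v'\in W}M_I(v')}\le X_{I,z}:=\frac1{|W|^2}\sum_{v\in V}\sum_{v'\in W}\ \max_{t\text{ good}}\frac{M_I(v)}{M_I(v')}.$$

In a good round, each ratio is at most $Y_t^{1/\eta}\le e^2Y_t$, and $Y_t\le e^\ell$. By Lemma 2, each maximum has expectation at most $e^2(1+\ell)$. Thus $\mathbb EX_{I,z}\lesssim|V|/|W|\lesssim z/\delta$.

The first bound in (9) is deterministic, so these rounds contribute

$$\lesssim\sum_{I\in\mathcal T}\sum_z\frac1{z^2}\cdot\frac z\delta\lesssim\frac1{\varepsilon^2\delta}.$$

This proves (8) and the theorem. ∎

## V. Illustrative Results

Our comparisons are analytical. Throughout this section, $K=2$ and $r_2=2r_1$.

### A. Competitor Learning Algorithms

1) *DRS-TS* [1] draws a throughput sample for each power-rate pair from its Beta posterior, starting from uniform priors. For each rate, it takes the minimum of the samples at the current power and at all higher powers where that rate has been used strictly more often. It selects the rate with the larger minimum. In periodic rounds, which exclude the first visit to a power, it instead selects the empirically best rate.

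2) *Monotone TS* is exact TS with a prior supported on instances. One example is the uniform distribution on instances, which applies the idea of [3] along the power axis.

### B. Regret and Complexity Comparison

Table I lists the worst-case regrets. HT-TS needs $O(m^2+Km\log P)$ arithmetic operations per round, since it samples along one path per rate and updates a single path.

**TABLE I. Worst-case regret**

| Algorithm | Exact TS | Regret |
|---|---|---|
| Independent uniform priors | Yes | $\Omega(T)$ for $P\ge T$ |
| DRS-TS (Theorem 2) | No | $\Omega(T)$ for $P>\lceil60\log T\rceil$ |
| Monotone TS (Theorem 3) | Yes | $\Omega(T/\log T)$ for $P\ge CT$ |
| SquareCB [5], Feel-Good TS [6] | No | $\tilde O(T^{2/3})$ |
| HT-TS (Theorem 1) | Yes | $\tilde O(T^{2/3})$ |

### C. Arrivals That Defeat DRS-TS

**Theorem 2.** *Let $\psi(p,r_1)=1$ and $\psi(p,r_2)=3/4$ for all $p$. If $T$ is large and $P>\lceil60\log T\rceil$, then DRS-TS has $\mathbb E[R(T)]\ge T/5$ on some power sequence.*

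*Proof.* Let $k=\lceil60\log T\rceil$. Present $p_2,\dots,p_{k+1}$ once each, in this order, and then present only $p_1$.

Each of the first $k$ rounds independently produces a NAK on $r_2$ with probability $3/16$. With probability $1-o(1)$, at least $k/8$ powers are left with a $\mathrm{Beta}(1,2)$ posterior for $r_2$. Until $r_2$ is used at $p_1$, its minimum then exceeds $x$ with probability at most $(1-x)^{k/4}$.

In the first round at $p_1$, the minimum for $r_1$ is at most $x$ with probability at most $2x+4kx^2$. Taking $x=k^{-2/3}$ shows that $r_1$ is selected with probability $1-o(1)$.

After $n\ge1$ uses of $r_1$ and none of $r_2$ at $p_1$, the rate $r_1$ is empirically best and its minimum involves no other power. Taking $x=1/8$, the probability of selecting $r_2$ is at most

$$4^{-(n+1)}+(7/8)^{k/4}\le4^{-(n+1)}+T^{-2}.$$

Hence $r_2$ is never used at $p_1$ with probability at least $11/12-o(1)$. Each round at $p_1$ then costs $1/4$. ∎

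This is compatible with the asymptotic bound of [1], but it shows that the lower-order terms in that bound must grow exponentially in $P$.

### D. Arrivals That Defeat Monotone Priors

Say that an instance has *margin $\gamma$ at $p$* if its two throughputs at $p$ differ by at least $\gamma$ and both are at most $2/5$.

**Theorem 3.** *Fix $\beta\in(0,1)$ and $\gamma\in(0,1/5]$. Let $T$ be large and $P\ge300T/(\beta\gamma)$. Let $\Pi$ be any prior on instances under which a uniformly random power has margin $\gamma$ with probability at least $\beta$. Then, on some instance and some nondecreasing power sequence, exact TS with prior $\Pi$ has*

$$\mathbb E[R(T)]\ge c\beta^2\gamma^2\,T/\log T.$$

With $\beta=\gamma=1/10$, this covers every monotone coupling across powers of the uniform priors in [1]. It also covers the uniform distribution on instances, under which $\psi(p_j,r)$ concentrates at $j/P$.

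*Proof.* Let $n_1=\lceil C\gamma^{-2}\log T\rceil$ and $k=\lceil32(n_1+1)/\beta\rceil\le T$. Draw $\psi\sim\Pi$, and independently draw $j$ uniformly from $[P-k+1]$. Present $p_j,\dots,p_{j+k-1}$ in order, in blocks of $\lfloor T/k\rfloor$ rounds. Any remaining rounds repeat the last power and are ignored.

Let $E$ be the event that some success probability rises by more than $\gamma/4$ across these $k$ powers. By monotonicity and Markov's inequality, $\mathbb P(E)\le16k/(\gamma P)$.

Let $Q$ be the event that $E$ fails and $p_j$ has margin $\gamma$, with rate $a$ ahead of rate $b$. For a suitable naming of the two rates,

$$\mathbb P(Q)\ge\beta/2-k/P-\mathbb P(E)\ge\beta/4.$$

Write $\mathbb P_t$ for probability given $j$ and the past, and $q_t(\cdot)$ for the selection probabilities. Then

$$\mathbb P(Q,\ r(t)=b)=\mathbb E[\mathbb P_t(Q)\,q_t(b)].$$

On $Q$, rate $a$ is strictly optimal in every block, so $\mathbb P_t(Q)\le q_t(a)$. The product is therefore at most $\min(q_t(a),q_t(b))$. Hence the rounds in which some rate has been used fewer than $n_1$ times contribute at most $2n_1$ in total.

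In the other rounds, let $\hat d_t$ be the empirical throughput of $a$ minus that of $b$, pooled over powers. By Azuma's inequality, except with probability $1/T$, both empirical means are within $\gamma/20$ of the corresponding averages of true throughputs. In that case:

- On $Q$, we have $\hat d_t>5\gamma/8$.
- If $E$ fails and $b$ is optimal at $p(t)$, we have $\hat d_t<5\gamma/8$.

Bound the product by $\mathbb P_t(Q)$ when $\hat d_t\le5\gamma/8$, and by $\mathbb P_t(b\text{ is optimal at }p(t))$ otherwise. Each such round then contributes at most $2/T+\mathbb P(E)$. Consequently,

$$\sum_t\mathbb P(Q,\ r(t)=b)\le2n_1+2+T\,\mathbb P(E)\le k\beta/8.$$

So there is a block index such that, with probability at least $\beta/8$, the event $Q$ holds and $b$ is never used in that block.

Now change $\psi(p,b)$ to 1 at the power of this block and at all higher powers. The array remains monotone. The learner's behavior is unchanged until it first uses $b$ in this block, so the event keeps its probability. On that event, every round of the block costs at least $1/2-2/5-\gamma/4\ge1/20$.

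The regret averaged over $(j,\psi)$ is therefore at least $\beta\lfloor T/k\rfloor/160$, and some realization attains this value. ∎

## VI. Conclusion

A prior alone makes Thompson sampling minimax optimal in $T$, up to logarithms, for rate selection under finely quantized power. The prior shares data across powers but allows every power to deviate from its neighbors. Monotone priors cannot allow such deviations, and under a margin condition they incur nearly linear regret.

Our logarithmic factors are large, and we do not claim that the dependence on $K$ is optimal. Whether the margin condition can be removed from Theorem 3 remains open.
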